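# How large an independent set can an adversary hide?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a model of Feige and Grinberg, an adversary inspects a random graph $G(n,p)$, chooses $k$ vertices, and deletes the edges among them. For $p=n^{\delta-1}$ with fixed $0<\delta<1$, finding an independent set of the full size $k$ is NP-hard, yet one of size $(1-o(1))k$ can be found when $k=c\sqrt{n/p}$ and $c$ is a large constant. We ask how small $c$ can be. For every $c>1$ we give a polynomial time algorithm that finds almost all of the planted set, against every adversary. For every $c<1$ we prove two lower bounds. Unconditionally, an adversary who plants $k\pm k^{2/3}$ vertices can make all polynomial estimators of degree $n^{\gamma}$ asymptotically useless, for some $\gamma=\gamma(\delta)>0$. Assuming the Kesten–Stigum hardness prediction for a block model with one small community, an adversary who plants exactly $k$ vertices can prevent polynomial time algorithms from exceeding the independence number of the unplanted graph by more than a constant factor. In contrast, almost all of a randomly planted set can be found, with any constant success probability, for every $c>1/\sqrt e$.

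## 1 Introduction

Feige and Grinberg [FG20] asked what an adversary gains by choosing the location of a planted clique or independent set. In their results the gain concerns only the last few vertices. These may be NP-hard to find, while the bulk of the planted set is found by the methods that work for random planting. We give evidence that the choice of location can hide the entire set, at sizes for which a randomly planted set is easy to find, and we determine the size at which this stops being possible. The main step shows that an adversary who cannot touch any edge outside the planted set can nevertheless simulate a block model in which degrees carry no information.

### 1.1 The random planted model

Throughout, $0<\delta<1$ and $c>0$ are constants, and
$$p=n^{\delta-1},\qquad d=np,\qquad k=\lfloor c\sqrt{n/p}\rfloor,\qquad \rho=k/n .$$
To sample $G\sim\bar G(n,p,k)$, draw $G'\sim G(n,p)$ and a uniformly random set $K$ of $k$ vertices, and delete all edges inside $K$. The independence number $\alpha(G')$ is $\Theta(p^{-1}\log n)$, which is polynomially smaller than $k$.

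Planting lowers the degree of a vertex of $K$ by about $pk\approx c\sqrt d$, that is, by $c$ standard deviations. Message passing amplifies signals of this kind when $c>1/\sqrt e$ [DM15, HWX18]. For $p=\frac12$ the constant affects only the exponent of the running time, since one can guess a few planted vertices [AKS98]. As noted in [FG20], this does not work in sparse graphs, so here the constant matters.

### 1.2 The adversarial planted model

In the model $A\bar G(n,p,k)$ of [FG20], the set $K$ is chosen by a computationally unbounded adversary who sees $G'$. We allow randomized strategies. By averaging, against any given algorithm some deterministic strategy does as well.

Call $K$ *admissible* if $\big||K|-k\big|\le k^{2/3}$. We write $A\bar G^*(n,p,k)$ for the variant in which the adversary may choose any admissible set.

### 1.3 Our results

Our first lower bound is unconditional, and concerns low degree polynomial estimators [SW22].

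**Theorem 1.1.** *Let $c<1$ and $D=n^{\min(\delta,1-\delta)/20}$. There is a strategy in $A\bar G^*(n,p,k)$ such that, uniformly over all vertices $v$ and all polynomials $f$ of degree at most $D$ in the edge indicators of $G$,*
$$\mathbb E\big(f(G)-\mathbf 1_{v\in K}\big)^2\ge(1-o(1))\,k/n .$$

The zero polynomial attains this error on average over $v$.

Our second lower bound is a reduction from the following block model $SB(n,q,\rho)$. Each vertex joins $K$ independently with probability $\rho$. Put $\sigma=\rho/(1-\rho)$, and let $\xi_u=1$ for $u\in K$ and $\xi_u=-\sigma$ otherwise. Given $K$, each pair $uv$ is an edge independently with probability $q(1-\xi_u\xi_v)$. Then $K$ is an independent set, and
$$\mathbb E\xi_u=0,\qquad \mathbb E\xi_u^2=\sigma .$$
In particular, vertices inside and outside $K$ have the same expected degree. The Kesten–Stigum threshold of this model is $nq\sigma^2=1$.

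**Hypothesis KS.** *Suppose that $nq=\Theta(n^\delta)$ and that $nq\rho^2$ tends to a limit in $(0,1)$. Then every randomized polynomial time algorithm has probability $o(1)$ of finding an independent set of size $\rho n/2$ in a graph from $SB(n,q,\rho)$.*

Such a set would lie almost entirely in $K$. So the hypothesis is a weak form of the prediction of [DKMZ11] that communities cannot be recovered efficiently below the threshold. That prediction was made for fixed parameters, whereas we assume it for growing degree and vanishing $\rho$. Theorem 2.3 below gives low degree evidence for it in this regime.

**Theorem 1.2.** *Let $c<1$ and assume Hypothesis KS. There is a strategy in $A\bar G(n,p,k)$ against which every randomized polynomial time algorithm has probability $o(1)$ of finding an independent set of size $4000\,p^{-1}\ln n$.*

The constant $1$ is best possible.

**Theorem 1.3.** *Let $c>1$. There is a polynomial time algorithm with the following property. With probability $1-o(1)$ over $G'$, for every admissible $K$, it finds a set $\hat K$ with $|\hat K\triangle K|=O(p^{-1}\log n)$ and an independent set of size $|K|-O(p^{-1}\log n)$.*

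Random planting is easy for smaller $c$.

**Theorem 1.4.** *Let $c>1/\sqrt e$ and $\varepsilon>0$. For $G\sim\bar G(n,p,k)$ and large $n$, a polynomial time algorithm finds sets as in Theorem 1.3 with probability at least $1-\varepsilon$.*

Thus, under Hypothesis KS, the adversarial model has a sharp threshold at $k=\sqrt{n/p}$, and choosing the location is worth a factor of at least $\sqrt e$ in $k$.

### 1.4 Related work

The closest work is [FG20]. It proves the NP-hardness of reaching size $k$ (under randomized reductions). It also remarks that for large $c$ the theta function gives size $k-O(p^{-1}\log n)$. We are not aware of an earlier separation between random and adversarial location for approximate recovery.

The constant $1/\sqrt e$ is due to Deshpande and Montanari [DM15] for $p=\frac12$, and appears for sparse communities in [HWX18]. Sohn and Wein [SW25] show that it is the low degree threshold for planted dense subgraph. Both [SW25] and Kunisky and Mao [KM26] reach it by counting signed trees. Theorem 1.4 uses their idea, and is included so that the separation is proved within one model.

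Camouflaging a planted set by correcting its degrees goes back at least to the instance generators of Brockington and Culberson [BC96]. Quiet planted distributions are also used as evidence for hardness of certification [BBKMW21, KLPR26]. In these works the designer chooses the distribution of the whole graph. Moitra, Perry and Wein [MPW16] show that an adversary who edits edges can shift a sharp recovery threshold. Our adversary has neither power: the host graph is exactly $G(n,p)$.

Low degree estimation bounds up to the Kesten–Stigum threshold appear in [SW25, CMSW25]. We prove the version that we need, with one community of vanishing density, starting from the conditioning argument of Schramm and Wein [SW22].

## 2 Overview of the proofs

This section states the main ingredients and derives Theorems 1.1–1.3 from them. The ingredients, and Theorem 1.4, are proved in the appendix. We say *almost surely* for probability $1-o(1)$, and assume that $n$ is large. Implied constants may depend on all fixed parameters.

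### 2.1 Simulating a block model

Let $c<1$. A natural strategy is to prefer vertices whose degree in $G'$ is $c$ standard deviations too high, so that planting makes them look typical. But this leaves a shortage of high degrees among the other vertices, and the two degree distributions still differ. The preference must be corrected for the shortage, the correction must be corrected in turn, and so on. The following lemma solves this deconvolution problem.

Fix a rational $s\in(c,1)$ and set
$$r=p/s^2,\qquad q=r\,\frac{1-\sigma}{1+\sigma},\qquad N=\lceil 2nr\rceil .$$
Note that $nq\sigma^2\to c^2/s^2<1$ and $N\sigma^2=O(1)$. Let $P_0$ be the law of $N$ independent bits of mean $s$. For a distribution $\nu$ on $\{0,1\}^N$, let $\mathcal T\nu$ be the law obtained by changing each $1$ to $0$ independently with probability $\sigma$.

**Lemma 2.1.** *There is a permutation invariant distribution $\nu$ on $\{0,1\}^N$, with probabilities computable in polynomial time, such that pointwise*
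$$\mu:=\rho\nu+(1-\rho)\mathcal T\nu\le(1+n^{-2})P_0,\qquad \rho\nu\le O(\sqrt\sigma)\,P_0 .$$

Define a random map $\Phi$ on graphs of maximum degree at most $N$. Each vertex independently draws a string from $\nu$ and hands distinct bits of it to its incident edges. An edge survives if both of its bits are $1$. On other graphs let $\Phi$ be the identity. The map is efficient and needs no knowledge of $K$.

**Theorem 2.2.** *Let $(H,K)\sim SB(n,q,\rho)$.*

1. *There are a strategy in $A\bar G^*(n,p,k)$ and an event $\mathcal E$ such that for every function $F\ge0$,*
$$\mathbb E_{\rm adversary}F(G,K)\ge e^{-1/n}\,\mathbb E\big[F(\Phi(H),K)\mathbf 1_{\mathcal E}\big].$$
*The event is determined by the randomness used to generate $(H,K)$, has probability at least $1-\exp(-n^{\delta/8})$, and implies that $H$ has maximum degree at most $N$.*
2. *There is a strategy in $A\bar G(n,p,k)$ for which $(G,K)$ is within total variation distance $o(1)$ of $(\Phi(H),K)$ conditioned on $|K|=k$.*

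Both statements are proved in Appendix A.

### 2.2 Proving the lower bounds

Appendix B proves the following bound for the block model.

**Theorem 2.3.** *Let $(H,K)\sim SB(n,q,\rho)$ with the parameters above. For every vertex $v$, every polynomial $g$ of degree at most $D$, and every event $\mathcal E$ of probability at least $1-\exp(-n^{\delta/8})$,*
$$\mathbb E\big[(g(H)-\mathbf 1_{v\in K})^2\mathbf 1_{\mathcal E}\big]\ge\rho-9\rho^2 .$$

*Proof of Theorem 1.1.* Use the first strategy of Theorem 2.2. Write $f(G)=\sum_\beta f_\beta\mathbf 1_{\beta\subseteq G}$, summing over sets $\beta$ of at most $D$ edges. Let $\nu[j]$ be the probability under $\nu$ that $j$ specified bits all equal $1$. When $H$ has maximum degree at most $N$, the average of $f(\Phi(H))$ over $\Phi$ is
$$g(H)=\sum_\beta f_\beta\Big(\prod_u\nu[\deg_\beta(u)]\Big)\mathbf 1_{\beta\subseteq H}.$$
This is a polynomial of degree at most $D$. By Theorem 2.2, Jensen's inequality and Theorem 2.3, the error of $f$ is at least $e^{-1/n}(\rho-9\rho^2)$. ∎

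For the reduction, and also for the algorithms, we need that a small correlated set reveals almost all of $K$. This is proved in Appendix C.

**Lemma 2.4.** *Fix $0<a<1$ and let $m=\lceil 900\ln n/(a^2p)\rceil$. Almost surely over $G'$, the following holds for all $K$ and all $S$ with $|S|\ge m$ and $|S\cap K|\ge a|S|$. The set $\hat K$ of vertices that have at most $(1-a/2)p|S|$ neighbors in $S$ in the graph $G$ satisfies $|\hat K\triangle K|\le4m$.*

In any graph in which $K$ is independent, every edge inside $\hat K$ meets $\hat K\setminus K$. So deleting from $\hat K$ the endpoints of a maximal matching leaves an independent set of size $|K|-O(|\hat K\triangle K|)$. We call this *pruning*.

*Proof of Theorem 1.2.* Use the second strategy of Theorem 2.2. Suppose that, for infinitely many $n$, some algorithm finds an independent set $S$ of the stated size with probability $\Omega(1)$. The set $S\setminus K$ is independent in $G'$, and a first moment bound gives $\alpha(G')\le3p^{-1}\ln n$ almost surely. Hence Lemma 2.4 applies with $a=\frac12$ and yields $\hat K$ with $|\hat K\triangle K|=o(k)$. By Theorem 2.2, running this procedure on $\Phi(H)$ yields such a set with probability $\Omega(1)$, when $H\sim SB(n,q,\rho)$ is conditioned on $|K|=k$.

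It remains to remove the conditioning. Choose $0<\eta<\frac12$ with $(1+\eta)c^2/s^2<1$, put $n'=\lceil(1+\eta)n\rceil$, and let $H^*\sim SB(n',q,\rho)$. For every window of $n$ consecutive vertices, relabel the induced subgraph at random, apply the procedure, and prune the result in $H^*$. Output the largest independent set found.

Count the planted vertices in each window. After subtracting $k$ and dividing by $\sqrt k$, the first and last counts converge to centered Gaussians with correlation $1-\eta$. So with probability $\Omega(1)$ they lie on opposite sides of $k$. Consecutive counts differ by at most one, and then some window has exactly $k$ planted vertices. Given the planted set of $H^*$, this window has the conditioned distribution after relabeling. Thus with probability $\Omega(1)$ the output has size $(1-o(1))k\ge\rho n'/2$, contradicting Hypothesis KS. ∎

### 2.3 Finding the set using a semidefinite program

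Let $A$ and $A'$ be the adjacency matrices of $G$ and $G'$, and put
$$M=\frac{p(\mathbf 1\mathbf 1^T-I)-A}{\sqrt d},\qquad W=\frac{p(\mathbf 1\mathbf 1^T-I)-A'}{\sqrt d}.$$
Write $W[K]$ for $W$ with all entries outside $K\times K$ set to zero. Then
$$M=W-W[K]+\frac p{\sqrt d}\big(\mathbf 1_K\mathbf 1_K^T-I[K]\big).\tag{1}$$
Almost surely $\|W\|\le2+o(1)$. For random $K$ and $c>1$, the last term creates an eigenvalue near $c+1/c>2$. However, standard concentration bounds for eigenvalues give failure probability $e^{-\Omega(d)}$, which in general cannot pay for a union bound over $K$. We therefore exclude localized vectors. For a constant $L$ let
$$\mathcal X_L=\{X\succeq0:\ \operatorname{tr}X\le1,\ X_{uu}\le L/k\text{ for all }u\},\qquad \operatorname{val}(M)=\max_{X\in\mathcal X_L}\langle M,X\rangle .$$
This value deviates from its mean by a constant with probability only $e^{-\Omega(n)}$. In Appendix C we deduce the following.

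**Theorem 2.5.** *For $c>1$ there are constants $L,h>0$ such that almost surely $\operatorname{val}(M)\ge2+2h$ for every admissible $K$.*

**Lemma 2.6.** *Fix $c,L,h>0$. Almost surely, for every admissible $K$, any $X\in\mathcal X_L$ with $\langle M-W,X\rangle\ge h$ can be rounded in polynomial time to a set $\hat K$ with $|\hat K\triangle K|=O(p^{-1}\log n)$.*

*Proof.* By (1), the matrix $M-W$ is supported on $K\times K$ and has norm at most $c+3$. Hence $\sum_{u\in K}X_{uu}\ge\zeta:=h/(c+3)$. Let $S=\{u:X_{uu}\ge\zeta/(4k)\}$, so that $|S|\le4k/\zeta$. The vertices of $K\setminus S$ contribute at most $\zeta/2$ to the sum, so $|S\cap K|\ge\zeta k/(2L)$. Apply Lemma 2.4. ∎

*Proof of Theorem 1.3.* Solve the program up to error $o(1)$. Since $\langle W,X\rangle\le\|W\|\le2+o(1)$, the solution satisfies the condition of Lemma 2.6. Round it and prune. ∎

For Theorem 1.4, signed tree counts first produce a set of at most $\eta n$ vertices that contains a constant fraction of $K$, where $\eta$ is as small as we wish. We then run the same program inside this set. See Appendix D.

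## 3 Additional results

Since $k\le\alpha(G)\le k+\alpha(G')$ in $A\bar G(n,p,k)$, our theorems give a jump in the approximability of maximum independent set. For $c>1$ the ratio $1+o(1)$ is achievable. For $c<1$, under Hypothesis KS, no ratio $o(\sqrt d/\log n)$ is. By complementation, under the same hypothesis, the arbitrarily small leading constant in Theorem 1.1 of [FG20] has no analogue for cliques at edge density $1-n^{\delta-1}$, even for approximate recovery.

We leave three questions open. One is whether the slack $k^{2/3}$ can be removed from Theorem 1.1. Another is whether the degree there can be raised to about $1/p$. The third is what happens at constant $d$, where the error of our deconvolution is no longer negligible.

## A Constructing the adversary

### A.1 Proof of Lemma 2.1

Let $J=\lceil13/\delta\rceil$, so that $\sigma^{J/2}\le n^{-3}$. For $0\le j\le2J+1$ let $P_j$ be the law of $N$ independent bits of mean $s_j=s(1-\sigma)^{-j}$. Then $\mathcal TP_{j+1}=P_j$. For a string $y$ of weight $|y|$,
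$$\frac{P_{j+1}(y)}{P_j(y)}=(1-\sigma)^{-|y|}\Big(1-\frac{\sigma s}{1-s}+O(\sigma^2)\Big)^{N-|y|}.$$
Let $\Lambda=P_1/P_0$, which increases with $|y|$. Since $N\sigma^2=O(1)$, we have $P_{j+1}/P_j=\Theta(\Lambda)$ uniformly in $y$. Put $z=\sigma\Lambda$, and for a large constant $C$ define
$$\nu_1=\frac1{1-\rho}\Big(\sum_{j=0}^{J-1}(-\sigma)^jP_{j+1}+C\sigma^JP_{J+1}\Big).$$

*Positivity.* After division by $P_1$, the terms in parentheses are $1$, then $\pm\Theta(z^j)$ for $1\le j<J$, and finally $C\cdot\Theta(z^J)$. If $z$ is below a small constant, the middle terms total at most $1$ in absolute value. Otherwise they total $O(z^J)$. So $\nu_1\ge0$ everywhere if $C$ is large enough.

*Domination.* Let $\mathcal A=\rho I+(1-\rho)\mathcal T=(1-\rho)(\sigma I+\mathcal T)$. This linear operator preserves positivity and total mass. The sum telescopes, giving
$$\mathcal A\nu_1=P_0-(-\sigma)^JP_J+C\sigma^JP_J+C\sigma^{J+1}P_{J+1}.$$
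Hence $\nu_1$ has mass $1+O(\sigma^J)$, and $\mathcal A\nu_1\le(1+O(\sigma^{J/2}))P_0$ on the set $\Omega=\{z\le\sqrt\sigma\}$. Let $\nu_2=\nu_1\mathbf 1_\Omega$. The set $\Omega$ is closed under changing ones to zeros, so $\mathcal A\nu_2$ vanishes outside $\Omega$. Also $\mathcal A\nu_2\le\mathcal A\nu_1$. Therefore $\mathcal A\nu_2\le(1+O(n^{-3}))P_0$ everywhere.

*Normalization.* For $j\le J+1$ we have $P_j\Lambda^J=\Theta(P_{j+J})$, so Markov's inequality gives
$$P_j(\Omega^c)=P_j(\Lambda>\sigma^{-1/2})=O(\sigma^{J/2}).$$
Thus $\nu_2$ has mass $1+O(n^{-3})$, and its normalization $\nu$ satisfies the first inequality of the lemma. On $\Omega$ we have $\nu=O(P_1)$, and hence $\rho\nu=O(z)P_0=O(\sqrt\sigma)P_0$. All these measures are given by explicit formulas in $|y|$. ∎

### A.2 Proof of Theorem 2.2

Consider the following experiment.

1. Draw $Z\sim G(n,r)$. Independently, put each vertex in $K$ with probability $\rho$.
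2. Give each vertex $u$ a string $a_u\in\{0,1\}^n$. It is all ones if $u\in K$, and otherwise has independent bits of mean $1-\sigma$. Let $b_u$ be the bitwise AND of the first $N$ bits of $a_u$ with an independent sample from $\nu$. In both strings, bit $i$ is handed to the $i$th edge of $Z$ at $u$.
3. Let $H$ consist of the edges of $Z$ that are not inside $K$ and whose two $a$-bits are $1$.
4. Let $\mathcal D$ be the event that $Z$ has maximum degree at most $N$. On $\mathcal D$, let $G'$ consist of the edges of $Z$ whose two $b$-bits are $1$. Otherwise let $G'$ be empty. Obtain $G$ from $G'$ by deleting the edges inside $K$.

A pair with two, one or no endpoints in $K$ is an edge of $H$ with probability $0$, $r(1-\sigma)=q(1+\sigma)$ or $r(1-\sigma)^2=q(1-\sigma^2)$ respectively. These events are independent given $K$, so $(H,K)\sim SB(n,q,\rho)$. On $\mathcal D$, given $Z$, $K$ and the strings $a_u$, the graph $G$ is distributed as $\Phi(H)$, because $\nu$ is permutation invariant.

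The strings $b_u$ have law $\mu$, and are independent of each other and of $Z$. If their law were $P_0$, each edge of $Z$ would be retained independently with probability $s^2$, and $rs^2=p$. Let $\mathbb P_{n,p}$ denote the law $G(n,p)$. Lemma 2.1 now gives, for every graph $\Gamma$,
$$\mathbb P[G'=\Gamma,\ \mathcal D]\le(1+n^{-2})^n\,\mathbb P_{n,p}(\Gamma)\le e^{1/n}\,\mathbb P_{n,p}(\Gamma).\tag{2}$$

*Part 1.* Let $\mathcal E$ be the event that $\mathcal D$ holds and $K$ is admissible. By Chernoff bounds it fails with probability at most $ne^{-nr/3}+2e^{-k^{1/3}/3}\le\exp(-n^{\delta/8})$. On seeing the host graph $\Gamma$, the adversary plants each set $S$ with probability
$$e^{-1/n}\,\mathbb P[G'=\Gamma,\ K=S,\ \mathcal E]\,/\,\mathbb P_{n,p}(\Gamma).$$
By (2), these numbers sum to at most $1$. With the remaining probability it plants an arbitrary set of size $k$. The claimed inequality follows.

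*Part 2.* We first show that conditioning on $|K|=k$ changes the law of $b=(b_u)_u$ by $o(1)$ in total variation. Given $b$, vertices belong to $K$ independently, with probabilities $\pi_u=\rho\nu(b_u)/\mu(b_u)$. Clearly $\mathbb E\pi_u=\rho$.

The total variation distance between $\mu$ and $P_0$ is at most $n^{-2}$. So the set $Y=\{\mu<P_0/2\}$ has $\mu(Y)\le P_0(Y)-\mu(Y)\le n^{-2}$. If $b_u\notin Y$ then $\pi_u=O(\sqrt\sigma)$. Hence $\mathbb E\pi_u^2=o(\rho)$. By the inequalities of Chebyshev and Markov, almost surely
$$\sum_u\pi_u=k+o(\sqrt k),\qquad\sum_u\pi_u(1-\pi_u)=(1+o(1))k .$$

We use Platonov's local limit theorem (see [Pit97]). It says that a sum of independent Bernoulli variables, with mean $m$ and variance $w^2$, equals an integer $j$ with probability $w^{-1}\varphi((j-m)/w)+O(w^{-2})$. Here $\varphi$ is the standard normal density and the constant is absolute. Consequently
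$$\mathbb P\big[|K|=k\mid b\big]\,/\,\mathbb P\big[|K|=k\big]\to1$$
in probability. This ratio is the density of the conditioned law of $b$ with respect to the unconditioned law. It is nonnegative with mean $1$, so the convergence holds in $L^1$, as required.

The graph $G'$ is a function of $(Z,b)$, and $Z$ is independent of $(K,b)$. Together with (2) and $\mathbb P[\mathcal D]\to1$, this shows that the law of $G'$ given $|K|=k$ is within $o(1)$ of $G(n,p)$. On seeing $\Gamma$, the adversary samples $K$ from its law in the experiment given $G'=\Gamma$ and $|K|=k$. If that event has probability zero, it chooses any $k$ vertices. ∎

## B Bounding low degree polynomials

We prove Theorem 2.3, taking $v=1$ by symmetry. Write $\|g\|^2=\mathbb E\,g(H)^2$. Below, $\alpha$ and $\beta$ are sets of at most $D$ edges. Define
$$\psi(\beta)=\frac{\mathbb E\big[\xi_1\prod_{uv\in\beta}(1-\xi_u\xi_v)\big]}{\mathbb E\prod_{uv\in\beta}(1-\xi_u\xi_v)},\qquad \kappa(\alpha)=\sum_{\beta\subseteq\alpha}(-1)^{|\alpha\setminus\beta|}\psi(\beta),\qquad\tau^2=\frac r{1-r}.$$

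**Lemma B.1.** *Every $g$ of degree at most $D$ satisfies*
$$\big(\mathbb E[\xi_1g(H)]\big)^2\le\|g\|^2\sum_\alpha\tau^{2|\alpha|}\kappa(\alpha)^2,\qquad \max_H|g(H)|\le n^{O(D)}\|g\| .$$

*Proof.* Represent the edge indicators of $H$ as $Z_{uv}Y_{uv}$. Here $Z\sim G(n,r)$ is independent of $(Y,K)$, and given $K$ the $Y_{uv}$ are independent bits of mean $(q/r)(1-\xi_u\xi_v)$. Write $Y^\beta=\prod_{e\in\beta}Y_e$. Considering the event that $\beta$ does not touch $K$, we get
$$\mathbb EY^\beta\ge(1-\rho)^{2D}(1-\sigma)^{2D}\ge\tfrac12 .$$

Let $g=\sum_\beta g_\beta Z^\beta Y^\beta$ and $\bar g=\mathbb E[g\mid Z]=\sum_\beta g_\beta\,\mathbb E[Y^\beta]Z^\beta$. Then $\mathbb E\bar g^2\le\|g\|^2$. Moreover $\mathbb E[\xi_1g]=\mathcal L(\bar g)$, where $\mathcal L$ is the linear functional with $\mathcal L(Z^\beta)=r^{|\beta|}\psi(\beta)$. On the orthonormal basis $\chi_\alpha=\prod_{e\in\alpha}(Z_e-r)/\sqrt{r(1-r)}$ we have $\mathcal L(\chi_\alpha)=\tau^{|\alpha|}\kappa(\alpha)$. The first claim follows from Cauchy–Schwarz.

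In this basis $\bar g$ has $n^{O(D)}$ coefficients, each at most $\|g\|$ in absolute value. Each $\chi_\alpha$ has monomial coefficients of absolute value at most $n^D$. Since $\mathbb EY^\beta\ge\frac12$, we get $|g_\beta|\le n^{O(D)}\|g\|$, and the second claim follows. ∎

The value $\psi(\beta)$ depends only on the component of vertex $1$ in $\beta$. As $\mathbb E\xi_u=0$, it is unchanged by deleting a leaf other than vertex $1$, and $\psi(\emptyset)=0$. If the restriction of $\psi$ to subsets of $\alpha$ does not depend on some edge of $\alpha$, then $\kappa(\alpha)=0$. So $\kappa(\alpha)\ne0$ only if $\alpha$ is nonempty, connected, contains vertex $1$, and has no other leaf. Call such an $\alpha$ *relevant*. If it has $v$ vertices, its *excess* is $t=|\alpha|-v+1$, and $1\le t\le D$.

The *branch vertices* of a relevant $\alpha$ are vertex $1$ and the vertices of degree at least $3$. Since $\sum_u(\deg_\alpha u-2)=2t-2$, there are $b\le2t$ of them. The edges of $\alpha$ split into $m=t+b-1\le3t$ paths, possibly closed, that join branch vertices and have no branch vertex in their interior. Listing $b$, the ends and lengths of these paths, and then the vertex labels, shows that the number of relevant $\alpha$ with parameters $v,t$ is at most
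$$2t\,(4t^2D)^{3t}n^{v-1}\le(8D^3)^{3t}n^{v-1}.\tag{3}$$

To reach the sharp constant we must lose nothing on vertices of degree two.

**Lemma B.2.** *Every relevant $\alpha$ satisfies $|\kappa(\alpha)|\le(1000t)^{5t}\sigma^v$.*

*Proof.* If $\beta\subseteq\alpha$ contains only part of one of the $m$ paths, that part can be removed leaf by leaf. If it contains a whole path $P$ with ends $u,u'$ and $\ell_P$ interior vertices, averaging over the interior gives the factor $1+w_P\xi_u\xi_{u'}$, where $w_P=-(-\sigma)^{\ell_P}$. Hence, with $F$ ranging over subsets of the paths,
$$\kappa(\alpha)=\sum_F(-1)^{m-|F|}\,\frac{\mathbb E\big[\xi_1\prod_{P\in F}(1+w_P\xi_u\xi_{u'})\big]}{\mathbb E\prod_{P\in F}(1+w_P\xi_u\xi_{u'})}.\tag{4}$$

We extend (4) to a function of complex variables. For paths with $\ell_P\ge1$, regard $w_P$ as a variable. For the others keep $w_P=-1$. For each branch vertex $u$ introduce a variable $z_u$, and let $\xi_u$ equal $1$ with weight $(1-\rho)z_u$ and $-z_u$ with weight $1-(1-\rho)z_u$. The true distribution corresponds to $z_u=\sigma$. Let every variable range over the disc of radius $a=1/(500t)$. As $D\sigma=o(1)$, these discs contain the true values.

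Every path factor has modulus at most $1+a$. (When $w_P=-1$, it is either zero or within $a$ of $1$.) In a denominator of (4), the term in which every $\xi_u$ equals $-z_u$ is a product of at most $5t$ numbers within $a$ of $1$. The other terms total at most $ba(1+2a)^b(1+a)^m<0.01$ in modulus. So each denominator has modulus at least $0.9$. Each numerator has modulus at most $(1+2a)^b(1+a)^m<1.1$. Thus (4) is analytic on the polydisc and bounded there by $2^{m+1}$.

If $w_P=0$, the ratios do not depend on whether $P\in F$, so (4) vanishes. If $z_u=0$, the same holds for any path ending at $u$. The Schwarz lemma, applied in each variable in turn, gives
$$|\kappa(\alpha)|\le2^{m+1}\Big(\frac\sigma a\Big)^b\prod_{P:\,\ell_P\ge1}\frac{\sigma^{\ell_P}}a\le2^{3t+1}(500t)^{5t}\sigma^v\le(1000t)^{5t}\sigma^v. \qquad∎$$

*Proof of Theorem 2.3.* By (3) and Lemma B.2, for an absolute constant $C$,
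$$\sum_\alpha\tau^{2|\alpha|}\kappa(\alpha)^2\le\sigma^2\sum_{v\ge1}(n\tau^2\sigma^2)^{v-1}\sum_{t\ge1}(CD^{19}\tau^2)^t=o(\sigma^2),$$
because $n\tau^2\sigma^2\to c^2/s^2<1$ and $D^{19}\tau^2\to0$. Let $x=\mathbf 1_{1\in K}=\rho+(1-\rho)\xi_1$. Lemma B.1 gives $|\mathbb E[xg]|\le2\rho\|g\|$, so
$$\mathbb E(g-x)^2\ge\|g\|^2-4\rho\|g\|+\rho .$$
Since $D\log n=o(n^{\delta/8})$, the same lemma shows that the complement of $\mathcal E$ contributes at most
$$\exp(-n^{\delta/8})\big(n^{O(D)}\|g\|^2+2\big)\le\tfrac12\|g\|^2+\rho^2 .$$
What remains is at least $\frac12\|g\|^2-4\rho\|g\|+\rho-\rho^2\ge\rho-9\rho^2$. ∎

## C Main algorithm

### C.1 Proof of Lemma 2.4

Let $\eta=a/3$. We claim that almost surely, for every $t\ge m$ and every set $T$ with $|T|\le t\le n$, fewer than $2m$ vertices $v$ satisfy $|\deg_{G'}(v,T)-p|T||>\eta pt$.

Otherwise, all vertices of some set $R$ of size $m$ deviate in the same direction. The sum $\sum_{v\in R}\deg_{G'}(v,T)$ is a combination of independent edge indicators with coefficients in $\{0,1,2\}$. Its variance is at most $2ptm$, and its mean is within $pm$ of $pm|T|$. It would therefore deviate from its mean by at least $\eta ptm/2$. By Bernstein's inequality this has probability at most $2\exp(-\eta^2ptm/20)\le2n^{-5t}$. There are at most $n^{3t}$ pairs $(R,T)$, and summing over $t$ proves the claim.

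Take $t=|S|$. For all but $2m$ vertices $v\notin K$,
$$\deg_G(v,S)=\deg_{G'}(v,S)\ge(1-a/3)p|S| .$$
For all but $2m$ vertices $v\in K$,
$$\deg_G(v,S)=\deg_{G'}(v,S\setminus K)\le(1-2a/3)p|S|. \qquad∎$$

### C.2 Concentration of the program

We use two known results.

**Spectra of random graphs** [BBK20, TVW13]. Let $m\le n$ and $mp\ge n^{\Omega(1)}$. The centered adjacency matrix of $G(m,p)$, divided by $\sqrt{mp}$, has norm at most $2+o(1)$, both almost surely and in expectation. Its empirical spectral distribution converges in probability to the semicircle law on $[-2,2]$.

**Talagrand's inequality** [Tal96, Theorem 1.4]. Let $Y=\sup_f\sum_if(y_i)$, where the $y_i$ are independent and $f$ ranges over a countable family of functions with $|f|\le b$. If $\mathbb E\sup_f\sum_if(y_i)^2\le V$, then for an absolute constant $C$,
$$\mathbb P[|Y-\mathbb EY|\ge h]\le C\exp\Big(-\frac h{Cb}\ln\Big(1+\frac{hb}V\Big)\Big).$$

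For a vertex set $U$, let $\operatorname{val}_U$ be the value of the program restricted to matrices supported on $U\times U$.

**Lemma C.1.** *There is a constant $C'=C'(c,L)$ such that for all fixed sets $K$ (possibly empty) and $U$, and all $0<h\le1$,*
$$\mathbb P\big[|\operatorname{val}_U(M)-\mathbb E\operatorname{val}_U(M)|\ge h\big]\le C'e^{-h^2n/C'} .$$

*Proof.* We have $\langle M,X\rangle=\sum_{u<v}2X_{uv}M_{uv}$, with independent entries $M_{uv}$. We may restrict $X$ to a countable dense set. Each summand is at most $2L/(k\sqrt d)=O(1/n)$ in absolute value.

Next, $M_{uv}^2\le(p^2+A'_{uv})/d$ and $\|X\|_F\le1$. The entrywise square $X\circ X$ is positive semidefinite with trace at most $L/k$. Since $A'=p(\mathbf 1\mathbf 1^T-I)-\sqrt d\,W$,
$$\sum_{u<v}4X_{uv}^2M_{uv}^2\le\frac2d\big(p^2+\langle A',X\circ X\rangle\big)\le\frac2d\Big(p^2+p+\frac{L\sqrt d}k\|W\|\Big).$$
As $\sqrt d/k=O(p)$, the right side has expectation $O(1/n)$. Apply Talagrand's inequality with $b=V=O(1/n)$. ∎

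### C.3 Proof of Theorem 2.5

Let $\lambda=c+1/c$ and $h=(\lambda-2)/5$. There are at most $\exp(O(n^{1-\delta/2}\log n))$ admissible sets. By Lemma C.1, almost surely $\operatorname{val}(M)$ is within $n^{-\delta/8}$ of its mean for all of them. This mean depends only on $|K|$. It therefore suffices to find $L$ such that, for any sequence of admissible sizes and a uniformly random $K$ of that size independent of $G'$,
$$\mathbb P[\operatorname{val}(M)\ge\lambda-2h]\ge\tfrac13 .$$

Let $K_0$ contain each vertex independently with probability $\rho$. Couple it with $K$, independently of $G'$, so that one of the two sets contains the other. Put $x=(\mathbf 1_{K_0}-\rho\mathbf 1)/\sqrt k$. Almost surely $\|x-\mathbf 1_K/\sqrt k\|=o(1)$ and $\|W[K]\|=O(\sqrt\rho)$. Since $pk/\sqrt d\to c$, equation (1) gives
$$\|M-W-c\,xx^T\|=o(1).$$
The coordinates of $x$ are independent and centered, with $\mathbb Ex_u^2=(1-\rho)/n$ and $\mathbb Ex_u^4\le1/(nk)$.

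Let $Q=(\lambda I-W)^{-1}$. Almost surely $\|Q\|\le2/(\lambda-2)$, and by the semicircle law
$$\frac1n\operatorname{tr}Q\to\frac{\lambda-\sqrt{\lambda^2-4}}2=\frac1c .$$
The last equality is where $c>1$ is used. Condition on such a $W$ and let $y=Qx$. The quadratic form $x\cdot y$ has mean $1/c+o(1)$ and variance at most $\|Q\|^2(1/k+2/n)$. So almost surely $x\cdot y=1/c+o(1)$, and hence $1/c-o(1)\le\|y\|=O(1)$. Using $Wy=\lambda y-x$,
$$y^TMy=\lambda\|y\|^2-x\cdot y+c\,(x\cdot y)^2+o(1)=\lambda\|y\|^2+o(1).$$

Each row of $Q$ has Euclidean norm at most $\|Q\|$, so $\mathbb E\sum_uy_u^4\le\|Q\|^4(1/k+3/n)$. By Markov's inequality, with probability at least $\frac13$ we have $\|M\|\le c+3$ and the unit vector $w=y/\|y\|$ satisfies
$$w^TMw\ge\lambda-h,\qquad\sum_uw_u^4\le C_1/k,$$
where $C_1$ depends only on $c$.

Obtain $w'$ from $w$ by zeroing the coordinates with $w_u^2>L/k$. Then $w'w'^T\in\mathcal X_L$ and $\|w-w'\|^2\le C_1/L$. The quadratic form changes by at most $2(c+3)\sqrt{C_1/L}$, which is below $h$ for large $L$. ∎

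## D Random planting

We prove Theorem 1.4. By symmetry, treat $K$ as fixed. Let $\chi_e=(p-A_e)/\sqrt{p(1-p)}$. For pairs not inside $K$, these variables are independent with mean $0$ and variance $1$. Inside $K$ they equal $\theta=\sqrt{p/(1-p)}$, and $k\theta=(c+o(1))\sqrt n$.

For a constant $m$, compute in polynomial time
$$F_v=\sum_T\prod_{e\in T}\chi_e ,$$
where $T$ ranges over the trees with $m$ edges in the complete graph that contain $v$. Let $t_j=(j+1)^{j-1}/j!=\Theta(e^j(j+1)^{-3/2})$. For $v\notin K$ we have $\mathbb EF_v=0$. For $v\in K$, Cayley's formula gives $\mathbb EF_v=\bar F:=(1+o(1))\,t_mc^mn^{m/2}$.

**Lemma D.1.** *Let $c>1/\sqrt e$. There is a constant $C_2$, independent of $m$, such that for large $n$:*

1. *$\operatorname{Var}F_v\le(1+o(1))\,t_mn^m$ for $v\notin K$;*
2. *$\mathbb EF_v^2\le C_2\bar F^2$ for $v\in K$;*
3. *$\operatorname{Var}\sum_{v\in K}F_v=O(kn^m)$.*

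*Proof.* Group the trees $T$ by the forest $R$ formed by their edges not inside $K$. By orthonormality,
$$\operatorname{Var}F_v=\sum_{R\ne\emptyset}\big(\theta^{m-|R|}N_R\big)^2,$$
where $N_R$ is the number of trees in the group. Suppose that $R$ has $f$ edges and $j$ components, counting $v$ as a component if $R$ misses it. The remaining $m+1-f-j$ vertices of $T$ lie in $K$, so $N_R=O(k^{m+1-f-j})$. If $N_R>0$, every component that avoids $v$ meets $K$, so there are $O(n^fk^{j-1})$ such forests. They contribute $O(n^mk^{1-j})$ in total. Hence the forests with $j\ge2$ contribute $o(n^m)$. So do those with $j=1$ that meet $K\setminus\{v\}$, since there are only $O(n^{f-1}k)$ of them.

If $v\notin K$, every other forest with $N_R>0$ has $f=m$. This gives the first claim.

If $v\in K$, there are at most $t_fn^f$ other forests with $f$ edges, and each has $N_R\le t_{m-f}k^{m-f}$. Thus
$$\frac{\operatorname{Var}F_v}{\bar F^2}\le o(1)+\sum_{f=1}^m\frac{t_f\,t_{m-f}^2}{c^{2f}\,t_m^2}.$$
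As $m+1\le(f+1)(m-f+1)$, the $f$th term is at most an absolute constant times $(f+1)^{3/2}(ec^2)^{-f}$. This is summable, which gives the second claim.

In $\sum_{v\in K}F_v$ each tree has weight $|V(T)\cap K|\le m+1$. Now let $j$ count the components of $R$ alone. All of them must meet $K$, so there are $O(n^fk^j)$ forests, contributing $O(n^mk^{2-j})$. This gives the third claim. ∎

*Proof of Theorem 1.4.* Let $U=\{v:F_v\ge\bar F/2\}$. By Lemma D.1, with probability at least $1-\varepsilon/3-o(1)$,
$$\sum_{v\in K}F_v\ge0.9k\bar F,\qquad\sum_{v\in K}F_v^2\le3C_2k\bar F^2/\varepsilon .$$
Then $\sum_{v\in K\cap U}F_v\ge0.4k\bar F$, and Cauchy–Schwarz gives $|K\cap U|\ge ak$ for a constant $a>0$ that does not depend on $m$. We may assume that $h:=ca^2/8\le1$.

Take $L=1$. Choose $\eta>0$ so small that $2\sqrt\eta<h$ and $\eta\ln(e/\eta)<h^2/C'$. For a fixed set $U'$ of size $\lfloor\eta n\rfloor$,
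$$\mathbb E\operatorname{val}_{U'}(W)\le\mathbb E\|W[U']\|\le2\sqrt\eta+o(1).$$
By Lemma C.1 and a union bound, almost surely $\operatorname{val}_{U'}(W)\le2h$ for all sets of this size, and hence for all smaller sets.

By Chebyshev's inequality, $\mathbb E|U\setminus K|\le(4+o(1))n/(t_mc^{2m})$. Since $ec^2>1$, we can now choose $m$ so that $|U|\le\eta n$ with probability at least $1-\varepsilon/3$.

When all these events hold, the feasible matrix $\mathbf 1_{K\cap U}\mathbf 1_{K\cap U}^T/k$ shows that $\operatorname{val}_U(M)\ge ca^2-o(1)=8h-o(1)$. So a near optimal solution $X$ of the program restricted to $U$ satisfies $\langle M-W,X\rangle\ge h$. Lemma 2.6 and pruning complete the proof. ∎
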